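# Distributed Learning with Strategic Users: The Minimax Price of Hidden Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a fusion center that trains a model with $K$ strategic users, each of whom secretly decides in every round whether to report a stochastic gradient or pure noise. Akbay and Zhang bounded the training error when all users follow the same known memory-one strategy and cooperate more than half of the time. We determine the optimal rate for unknown, heterogeneous, history-dependent and possibly colluding strategies.

If user $k$ cooperates at rate at least $\rho_k$, an $\epsilon$-stationary point can be found in $O\big(L\Delta\sigma^2/(\epsilon^4\sum_k\rho_k^2)\big)$ rounds, up to lower-order terms. The fusion center needs neither the rates nor trusted data. For symmetric noise, the bound is also independent of how much noise the defectors send.

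Under isotropic Gaussian noise in dimension $\epsilon^{-\zeta}$, this rate is optimal for every $0<\zeta<2$. For $\zeta>2$, the optimal rate has $\sum_k\rho_k$ in place of $\sum_k\rho_k^2$, and hiding the actions costs only a constant factor. Polynomial-time algorithms attain both rates.

## 1 Introduction

Federated learning relies on computations that the coordinator cannot inspect. A self-interested user may therefore collect rewards while sending reports that contain no information. Akbay and Zhang [1] modeled this as a repeated game between a *fusion center* (FC, "she") and $K$ *users* (each a "he"). Their main theorem states that

$$
\mathbb E\Big[\frac1T\sum_{t=1}^T\|\nabla F(\theta_t)\|^2\Big]\le \frac{LE_T}{K(1-H_T)}+\frac{2(F(\theta_1)-F_{\inf})}{\bar\beta T(1-H_T)} .
\tag{1}
$$

Here $\bar\beta$ is the step size, $E_T$ depends on the noise of both cooperators and defectors, and $H_T<1$ bounds an estimation bias. The users share one memory-one strategy, known to the FC, whose nominal cooperation probability exceeds $1/2$. The bias is quantified only when the gradient estimate is large enough for the two actions to be distinguished.

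In this work, we ask for the best rate that any FC can achieve in this model, and how much of it is lost because the actions are hidden.

**Challenges and Contributions.** There are three obstacles. First, near a stationary point a single report may reveal almost nothing about the action behind it. Second, the FC cannot rank the users once and for all, because a user may cooperate only while he is being evaluated. Third, lower bounds for honest workers do not measure the information lost by hiding the actions.

All our round complexities have leading term $L\Delta\sigma^2/(K_{\rm eff}\,\epsilon^4)$, where $K_{\rm eff}$ is an effective number of users. Write the dimension as $n=\lceil\epsilon^{-\zeta}\rceil$. For isotropic Gaussian noise the results are as follows.

| Scheme | $K_{\rm eff}$ | Applies | Optimal for every $\rho$ |
|---|---|---|---|
| Equal weights, as in [1], with a tuned step | $(\sum_k\rho_k)^2/K$ | every $n$ | no |
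| Adaptive weights (Algorithm 1) | $\sum_k\rho_k^2$ | every $n$ | for $0<\zeta<2$ |
| Classification with tracking (Algorithm 2) | $\sum_k\rho_k$ | $\zeta>2$ | yes, even if actions are revealed |

For example, suppose $\sqrt K$ users cooperate with probability $p$ and the others never do. The three values are then $p^2$, $p^2\sqrt K$ and $p\sqrt K$.

The first row is a routine sharpening of (1). Our contributions are the other two rows and the transition between them. Appendix A discusses related work, and Appendices B–E contain the proofs.

## 2 Distributed Learning with Hidden User Actions

The FC seeks an approximate stationary point of $F(\theta)=\mathbb E_{Z\sim\mathcal D}\,\mathcal L(\theta;Z)$ on $\mathbb R^n$.

**Assumption 1.** *The gradient of $F$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$.*

**Stage Game: Actions and Reports.** In round $t$ the FC broadcasts $\theta_t$. Before drawing fresh data, user $k$ chooses to cooperate ($B_{k,t}=1$) or to defect ($B_{k,t}=0$). He then reports

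$$
Y_{k,t}=B_{k,t}\nabla F(\theta_t)+\xi_{k,t}.
\tag{2}
$$

The FC sees only the reports. Let $\mathcal F_t$ contain $\theta_t$ and all earlier actions, reports and rewards. Let $\mathcal G_t$ contain, in addition, the current action vector $B_t$.

Given $\mathcal G_t$, the vectors $\xi_{1,t},\dots,\xi_{K,t}$ are independent. Each upper bound uses one of the following conditions on their conditional laws.

- **(V)** Each $\xi_{k,t}$ has mean zero and second moment at most $\sigma^2$.
- **(S)** Each $\xi_{k,t}$ is symmetric about zero. Its second moment is at most $\sigma^2$ when $B_{k,t}=1$. No moment bound is imposed on defectors.
- **(G)** There is a fixed $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le\sigma^2$ and $\|\Sigma\|\le\sigma^2/r$ such that $\mathbb E[e^{\langle\lambda,\xi_{k,t}\rangle}\mid\mathcal G_t]\le e^{\lambda^\top\Sigma\lambda/2}$ for all $\lambda$.

The Gaussian model of [1] satisfies (S) whenever the cooperators' covariance has trace at most $\sigma^2$, whatever covariance the defectors choose. In the *isotropic model*, each $\xi_{k,t}$ has conditional law $\mathcal N(0,\sigma^2I/n)$. This model satisfies all three conditions, with $r=n$.

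**Repeated Game: User Strategies.** The FC may follow any reward policy. The users may randomize, coordinate their actions and use the whole history. We require only the following property of the resulting play.

**Assumption 2.** *There are a nonzero $\rho\in[0,1]^K$ and an integer $\ell\ge1$ such that, for all $k$ and $t$,*

$$
\mathbb E\Big[\frac1\ell\sum_{i=t}^{t+\ell-1}B_{k,i}\,\Big|\,\mathcal F_t\Big]\ge\rho_k .
$$

**Remark 1.** A memory-one user satisfies Assumption 2 under every reward policy, with $\ell=1$ and $\rho_k$ equal to the smallest cooperation probability in his strategy. Larger $\ell$ allows for bursts of defection. Any of the $\rho_k$ may be zero, and the FC is told neither $\rho$ nor $\ell$. As in the theorem behind (1), the cooperation level is a hypothesis.

**Lemma 1.** *Fix a nonzero $w\in[0,\infty)^K$ and an integer $b\ge4\ell$. Under Assumption 2,*

$$
\mathrm P\Big(\sum_{i=t}^{t+b-1}\langle w,B_i\rangle<\frac b2\langle w,\rho\rangle\,\Big|\,\mathcal F_t\Big)\le\exp\Big(-\frac{b\langle w,\rho\rangle}{24\,\ell\,\|w\|_1}\Big).
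$$

## 3 Optimal Stochastic Gradient Methods with Strategic Users

### 3.1 Gradient Estimation with Fixed Weights

The estimator of [1] divides the average report by a predicted cooperation probability. This division is unnecessary, because defection shortens the expected update without turning it. The standard argument of Ghadimi and Lan [12] then gives our baseline.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold with $\ell=1$, together with (V). Fix a unit vector $w\ge0$ with $\langle w,\rho\rangle>0$. Let $\theta_1=0$ and $\theta_{t+1}=\theta_t-\eta\sum_kw_kY_{k,t}$, where $\eta=\min\{1/(L\sqrt K),\sqrt{2\Delta/(L\sigma^2T)}\}$. Then*

$$
\mathbb E\Big[\frac1T\sum_{t=1}^T\|\nabla F(\theta_t)\|^2\Big]\le\frac1{\langle w,\rho\rangle}\Big(\frac{2L\Delta\sqrt K}{T}+\sqrt{\frac{8L\Delta\sigma^2}{T}}\Big).
$$

Equal weights already remove the error floor and the factor $1/(1-H_T)$ from (1). The best weights are $\rho/\|\rho\|_2$, but they are unknown.

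### 3.2 Adaptive Weights for the Fusion Center

The vector $\rho$ is only a lower bound on behavior, so in general it cannot be estimated. Algorithm 1 instead competes with all weight vectors at once.

Let $\mathrm{clip}$ denote projection onto the ball of radius $\tau$ about the origin. We take $\tau=\infty$ under (V) and $\tau=8\sigma$ under (S).

> **Algorithm 1: SGD with adaptive user weights**
>
> Set $J=\lceil32L\Delta/\epsilon^2\rceil$, $b=\lfloor T/J\rfloor$, $\gamma=\epsilon/(4L)$, $x_1=0$ and $S_0=0\in\mathbb R^{K\times K}$. For $j=1,\dots,J$:
>
> 1. Set $W_j=2(\mu_jI-S_{j-1})^{-1}$, with $\mu_j>\|S_{j-1}\|$ chosen so that $\operatorname{tr}W_j=1$.
> 2. Set $w_{j,k}=\sqrt{((W_j)_{kk}+1/K)/2}$ for every user $k$.
> 3. Broadcast $x_j$ for $b$ rounds. Let column $k$ of $Z_j\in\mathbb R^{n\times K}$ be the average of the clipped reports of user $k$.
> 4. Set $x_{j+1}=x_j-\gamma Z_jw_j/\|Z_jw_j\|$ and $S_j=S_{j-1}+Z_j^\top Z_j/\|Z_jW_j^{1/2}\|_F^2$, reading $0/0$ as $0$.
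>
> Output a uniformly random point among $x_1,\dots,x_J$.

Clipping limits the damage done by a defector and nearly preserves the direction of a cooperator's mean report.

**Lemma 2.** *Let $\tilde g=\mathrm{clip}(\nabla F(\theta_t))$. Under (V) or (S),*

$$
\mathbb E[\mathrm{clip}(Y_{k,t})\mid\mathcal G_t]=B_{k,t}(\tilde g+e_{k,t})\quad\text{with}\quad\|e_{k,t}\|\le\|\tilde g\|/4,
$$

*and the conditional variance of $\mathrm{clip}(Y_{k,t})$ is at most $64\sigma^2$.*

The next lemma says that, over any set of blocks on which $W_j$ captures little signal, no fixed weight vector captures much more. It holds for every sequence of reports, so the users cannot defeat it by adapting.

**Lemma 3.** *For all matrices $Z_1,\dots,Z_J$, every unit vector $w$ and every $U\subseteq\{1,\dots,J\}$,*

$$
\sum_{j\in U}\|Z_jw\|\le\Big(3(J+K)\sum_{j\in U}\|Z_jW_j^{1/2}\|_F^2\Big)^{1/2}.
$$

### 3.3 Joint Gradient Tracking and User Action Classification

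When the noise is spread over many directions, its component along any one direction is small. An accurate gradient estimate then identifies the cooperative reports, and these reports give an accurate estimate at the next iterate.

Algorithm 2 uses the linear classifier of [1] for this purpose. It applies the classifier with the *previous* estimate and discards the rejected reports.

> **Algorithm 2: SGD with action classification**
>
> Set $T_0=\lfloor T/3\rfloor$, $s=\lceil1024\sigma^2/\epsilon^2\rceil$ and $x=0$.
>
> 1. Broadcast $x$ for $T_0$ rounds. Let $e$ be the unit vector along the sum of all reports (any unit vector if the sum is zero).
> 2. Broadcast $x$ for $T_0$ more rounds. Set $G=e\cdot\max\langle Y_{k,t},e\rangle$, with the maximum taken over these new reports.
> 3. While $\|G\|>\epsilon/2$:
>    - set $x\leftarrow x-\frac{\epsilon}{16L}\,G/\|G\|$;
>    - broadcast $x$ until $s$ reports have satisfied $\langle Y_{k,t},G\rangle>\frac12\|G\|^2$;
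>    - replace $G$ by the average of the first $s$ such reports, ordered by round and then by user.
>
> Output $x$ when the loop ends or the $T$ rounds run out.

### 3.4 Convergence Results

Our first result holds in every dimension and needs no separation between the two actions.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, together with (V) or (S), and let $0<\epsilon\le\sqrt{L\Delta}$. There is an absolute constant $C$ such that, if*

$$
T\ge\frac{C}{\|\rho\|_2^2}\Big(\frac{L\Delta\sigma^2}{\epsilon^4}+\frac{K(\sigma^2+\ell L\Delta)}{\epsilon^2}\Big),
\tag{3}
$$

*then Algorithm 1 satisfies $\mathbb E\big[\frac1J\sum_{j=1}^J\|\nabla F(x_j)\|\big]\le\epsilon$.*

The leading term is the one that Proposition 1 gives to an FC who knows $\rho$. In particular, users who never cooperate do not affect it. Under (S), the size of the defectors' noise does not appear at all.

When the effective rank $r$ of the noise is large, the FC can do better.

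**Theorem 2.** *Suppose Assumptions 1 and 2 and condition (G) hold. Let $0<\epsilon\le\min\{\sigma,\sqrt{L\Delta}\}$ and $0<\delta\le1/2$. There is an absolute constant $C$ such that, if $r\ge C\sigma^2\epsilon^{-2}\log(KT/\delta)$ and*

$$
T\ge\frac{C}{\|\rho\|_1}\Big(\frac{L\Delta\sigma^2}{\epsilon^4}+\frac{KL\Delta}{\epsilon^2}+\frac{K\sigma^2}{\|\rho\|_1\epsilon^2}+\ell K\log\frac1\delta\Big),
\tag{4}
$$

*then the following holds with probability at least $1-\delta$. Algorithm 2 classifies every report in Step 3 correctly, and its output satisfies $\|\nabla F(x)\|\le\epsilon$.*

The analysis in [1] assumes that the random gradient estimates stay large and accurate enough for classification. Theorem 2 derives this property from the problem parameters.

Next we show that both leading terms are necessary, even against users who merely toss coins.

**Theorem 3.** *For every integer $d\ge1$ there are $c_d,C_d>0$ with the following property. Consider the isotropic model, and let user $k$ cooperate with probability $\rho_k$, independently across users and rounds. Suppose that*

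$$
A:=L\Delta/\epsilon^2\ge C_d\qquad\text{and}\qquad n\ge C_dA^{1/d}\log(AT).
$$

*Assume one of the following:*

1. *$T\le c_d\dfrac{L\Delta\sigma^2}{\|\rho\|_1\epsilon^4}$. In this case the FC may also observe the actions.*
2. *$T\le c_d\dfrac{L\Delta\sigma^2}{\|\rho\|_2^2\,\epsilon^4}$ and $n\le c_dA^{-1/d}\sigma^2/\epsilon^2$.*

*Then for every randomized $T$-round algorithm, even one that knows $\rho$, there is an $F$ satisfying Assumption 1 on which the output $\hat\theta$ has $\mathrm P(\|\nabla F(\hat\theta)\|>\epsilon)\ge1/2$.*

To combine these results, consider the isotropic model. Let $T^*(\epsilon,n)$ be the least number of rounds in which some algorithm achieves $\|\nabla F(\hat\theta)\|\le\epsilon$ with probability at least $2/3$, for all objectives and strategies that satisfy Assumptions 1 and 2.

**Corollary 1.** *Fix $K,\rho,\ell,L,\Delta,\sigma$, and let $n=\lceil\epsilon^{-\zeta}\rceil$. For all sufficiently small $\epsilon$,*

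$$
T^*(\epsilon,n)\asymp
\begin{cases}
\dfrac{L\Delta\sigma^2}{\epsilon^4\sum_k\rho_k^2}, & 0<\zeta<2,\\[3mm]
\dfrac{L\Delta\sigma^2}{\epsilon^4\sum_k\rho_k}, & \zeta>2,
\end{cases}
$$

*where the implied constants depend only on $\zeta$.*

For the upper bounds, use Theorem 1 at accuracy $\epsilon/3$ with Markov's inequality, and Theorem 2 with $\delta=1/3$. For the lower bounds, use Theorem 3 with $2/d<\min\{\zeta,|2-\zeta|\}$.

Corollary 1 shows when action classification helps learning. For $0<\zeta<2$, no classifier improves on reweighting by more than a constant factor in the worst case. For $\zeta>2$, a linear classifier is as good as observing the actions.

## 4 Future Directions

We have determined the leading term of the round complexity for every cooperation profile, on both sides of the critical dimension. Several questions remain.

- The critical case $\zeta=2$ is not resolved, and the lower bound does not cover a fixed dimension.
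- We do not claim that the lower-order terms in (3) and (4) are optimal.
- Theorem 1 bounds the mean gradient norm. For the mean *squared* norm, Proposition 1 attains the same leading term when $\rho$ is known or has equal entries. We have not proved this for general unknown $\rho$.
- Our results hold for any reward policy that sustains $\rho$. They do not identify the cheapest such policy.

## A Related Work

**Strategic users.** The report model and the linear classifier come from [1]. Later papers design payments that encourage effort [2] or discourage gradient manipulation [7, 9, 11]. The most recent of these [9] treats convex objectives and users who scale their gradients by factors of at least one, which excludes the defective action in (2). These papers ask how to induce good behavior. We ask how fast the FC can learn from the behavior that results.

**Unreliable workers.** Byzantine-resilient SGD [3] tolerates arbitrary reports, which we do not, but it requires an honest majority. ByGARS [17] drops the majority requirement by giving the server auxiliary data. Kuruzov et al. [16] learn weights that cancel fixed client biases in strongly convex problems. The role of squared reliabilities, and the idea of recovering them from agreement among workers, are familiar from crowdsourcing [15]. There each worker has a fixed reliability, whereas our users adapt.

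**Lower bounds.** The exponent $\epsilon^{-4}$ for honest oracles is due to Arjevani et al. [4], whose noise is non-Gaussian and depends on the query. Their proof and ours use chains of hidden directions in the style of [6]. Low-dimensional lower bounds for exact gradients appear in [13]. What we claim as new in Theorem 3 is the dependence on $\rho$ and its change with the dimension. The contrast between weak and individually detectable mixture components is classical in testing [10].

**Tools.** Lemma 3 adapts log-determinant regularization from online learning of density matrices; see [18]. The usefulness of symmetry for clipping was observed in [8]. The Gaussian integration in Appendix D follows [14].

## B Proofs of the Auxiliary Results

**Proof of Lemma 1.** The interval contains $h=\lfloor b/\ell\rfloor\ge3b/(4\ell)$ consecutive windows of length $\ell$. Let $X_i\in[0,1]$ be the average of $\langle w,B_\cdot\rangle/\|w\|_1$ over window $i$. Given the past, its mean is at least $\mu=\langle w,\rho\rangle/\|w\|_1$. Hence

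$$
\mathbb E[e^{-\lambda X_i}\mid\text{past}]\le\exp(-\mu(1-e^{-\lambda}))\qquad(\lambda\ge0).
$$

Iterating and optimizing $\lambda$ gives the Chernoff bound $\mathrm P(\sum_iX_i<\frac23h\mu\mid\mathcal F_t)\le e^{-h\mu/18}$. The lower bound on $h$ completes the proof. ∎

**Proof of Proposition 1.** Put $a_t=\langle w,B_t\rangle\in[0,\sqrt K]$ and $g_t=\nabla F(\theta_t)$. By smoothness,

$$
\mathbb E[F(\theta_{t+1})\mid\mathcal G_t]\le F(\theta_t)-\eta a_t\|g_t\|^2+\tfrac{L\eta^2}2\big(a_t^2\|g_t\|^2+\sigma^2\big).
$$

We have $L\eta a_t\le1$ and $\mathbb E[a_t\mid\mathcal F_t]\ge\langle w,\rho\rangle$. Summing over $t$ gives

$$
\langle w,\rho\rangle\,\frac1T\sum_t\mathbb E\|g_t\|^2\le\frac{2\Delta}{\eta T}+L\eta\sigma^2 .
$$

Substituting $\eta$ proves the claim. ∎

**Proof of Lemma 2.** Under (V) there is nothing to prove. Under (S), clipped reports have norm at most $8\sigma$, which bounds the variance. Symmetry gives $\mathbb E\,\mathrm{clip}(\xi)=0$, which settles the defective case.

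Consider a cooperator, and write $g=\nabla F(\theta_t)$. Recall that $\mathrm{clip}$ is 1-Lipschitz. If $\|g\|>4\sigma$, then

$$
\|\mathbb E\,\mathrm{clip}(g+\xi)-\tilde g\|\le\sigma\le\|\tilde g\|/4 .
$$

If $\|g\|\le4\sigma$, then $\tilde g=g$ and the error equals $\mathbb E[\mathrm{clip}(g+\xi)-\mathrm{clip}(\xi)-g]$. The integrand has norm at most $2\|g\|$. It vanishes unless $\|\xi\|>4\sigma$, which has probability at most $1/16$. So the error is at most $\|g\|/8$. ∎

**Proof of Lemma 3.** Define

$$
\Phi(S)=\max_{W\succ0,\ \operatorname{tr}W=1}\{\operatorname{tr}(WS)+2\log\det(KW)\},
$$

so that $\Phi(0)=0$. For a feasible $W$, let $\lambda_1\ge\dots\ge\lambda_K$ be the eigenvalues of $W_j^{-1/2}WW_j^{-1/2}$.

Since $S_{j-1}=\mu_jI-2W_j^{-1}$, the objective for $S_{j-1}$ at $W$ equals its value at $W_j$ minus $2\sum_i(\lambda_i-1-\log\lambda_i)$. Every summand is nonnegative, so $W_j$ attains $\Phi(S_{j-1})$. Moreover, $W\preceq\lambda_1W_j$ gives $\operatorname{tr}(W(S_j-S_{j-1}))\le\lambda_1$. Therefore

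$$
\Phi(S_j)-\Phi(S_{j-1})\le\max_{\lambda>0}\{\lambda-2(\lambda-1-\log\lambda)\}=2\log2 .
$$

Taking $W=(ww^\top+I/K)/2$ shows that $\Phi(S_J)\ge\frac12w^\top S_Jw-2K\log2$. Hence

$$
\sum_{j=1}^J\frac{\|Z_jw\|^2}{\|Z_jW_j^{1/2}\|_F^2}=w^\top S_Jw\le4\log2\,(J+K)\le3(J+K).
$$

The Cauchy–Schwarz inequality completes the proof. ∎

## C Proof of Theorem 1

Put $\kappa=\|\rho\|_2$, $w^*=\rho/\kappa$, $g_j=\nabla F(x_j)$, $\tilde g_j=\mathrm{clip}(g_j)$ and $\varsigma=8\sigma/\sqrt b$. Since $J\le33L\Delta/\epsilon^2$, condition (3) with $C$ large gives

$$
b\ge\frac{2048\,\ell K}{\kappa^2},\qquad \frac{180\,\varsigma}{\kappa}\sqrt{1+K/J}\le\frac\epsilon2 .
\tag{5}
$$

Let $\Psi=\sum_{j\le J}\mathbb E\|g_j\|$. This is finite because the steps have bounded length. Write $\mathbb E_j$ and $\mathrm P_j$ for conditioning on the history at the start of block $j$. That history determines $x_j$, $W_j$ and the unit vector $w_j$.

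**Signal and noise.** Let $\beta_j\in[0,1]^K$ be the average action vector in block $j$. Write $Z_j=\bar Z_j+E_j$, where $\bar Z_j$ averages the conditional means in Lemma 2. Column $k$ of $\bar Z_j$ lies within $\beta_{j,k}\|\tilde g_j\|/4$ of $\beta_{j,k}\tilde g_j$. Thus

$$
\|\bar Z_ju-\langle u,\beta_j\rangle\tilde g_j\|\le\tfrac14\langle u,\beta_j\rangle\|\tilde g_j\|\qquad\text{for all }u\ge0 .
\tag{6}
$$

The centered reports are martingale differences in time and conditionally independent across users. Hence $\mathbb E_j[E_j^\top E_j]$ is diagonal, with entries at most $\varsigma^2$. It follows that each of

$$
\nu_j=\|E_jw_j\|,\qquad\nu_j'=\|E_jW_j^{1/2}\|_F,\qquad\nu_j^*=\|E_jw^*\|
$$

has conditional second moment at most $\varsigma^2$.

**Descent.** Let $a_j=\langle w_j,\beta_j\rangle\|\tilde g_j\|$, and call block $j$ *weak* if $a_j\le4\nu_j$.

If the block is not weak, (6) places $Z_jw_j$ within $a_j/2$ of $a_jg_j/\|g_j\|$. The cosine of its angle with $g_j$ is then at least $\sqrt3/2>3/4$. In a weak block, the first-order increase of $F$ is at most $\gamma\|g_j\|$. Smoothness and summation give

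$$
\frac34\Psi\le\frac\Delta\gamma+\frac{JL\gamma}2+2\,\mathbb E\sum_{j\text{ weak}}\|g_j\| .
\tag{7}
$$

**Weak blocks.** Let $H_j$ be the event $\langle w^*,\beta_j\rangle\ge\kappa/2$. We divide the weak blocks into three classes.

*(i) $H_j$ fails.* Lemma 1, (5) and $\|\rho\|_1\le K$ give $\mathrm P_j(H_j^c)\le1/16$. These blocks contribute at most $\Psi/16$ to the expectation in (7).

*(ii) $H_j$ holds and $\|g_j\|>\tau$.* This can happen only under (S), and then $\|\tilde g_j\|=8\sigma$. Since $w_{j,k}\ge1/\sqrt{2K}\ge w^*_k/\sqrt{2K}$, weakness forces $\nu_j\ge\sigma\kappa/\sqrt{2K}$. By Chebyshev's inequality and (5), this has conditional probability at most $128K/(b\kappa^2)\le1/16$. These blocks also contribute at most $\Psi/16$.

*(iii) $H_j$ holds and $\|g_j\|\le\tau$.* Let $U$ be the set of these weak blocks. For $j\in U$, (6) gives

$$
\|g_j\|\le\frac8{3\kappa}\big(\|Z_jw^*\|+\nu_j^*\big).
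$$

Next, $|(W_j)_{kl}|\le\sqrt{(W_j)_{kk}(W_j)_{ll}}$ and $\sqrt{(W_j)_{kk}}\le\sqrt2\,w_{j,k}$. Therefore

$$
\|\bar Z_jW_j^{1/2}\|_F\le\sum_k\sqrt{(W_j)_{kk}}\cdot\tfrac54\beta_{j,k}\|\tilde g_j\|\le2a_j\le8\nu_j .
$$

Thus $\|Z_jW_j^{1/2}\|_F\le8\nu_j+\nu_j'$ on $U$, and $\mathbb E(8\nu_j+\nu_j')^2\le81\varsigma^2$. Lemma 3 holds pathwise, so it applies to the random set $U$. Together with Jensen's inequality it gives

$$
\mathbb E\sum_{j\in U}\|g_j\|\le\frac8{3\kappa}\Big(9\varsigma\sqrt{3J(J+K)}+J\varsigma\Big)\le\frac{45\,\varsigma}\kappa\sqrt{J(J+K)} .
$$

**Conclusion.** Substituting the three bounds into (7) and using (5),

$$
\frac\Psi J\le\frac{2\Delta}{\gamma J}+L\gamma+\frac{180\,\varsigma}\kappa\sqrt{1+K/J}\le\frac\epsilon4+\frac\epsilon4+\frac\epsilon2 .\qquad∎
$$

## D Proof of Theorem 2

For the analysis, let the FC keep broadcasting her output until round $T$.

**A concentration bound.** Let $\chi_{k,t}\in\{0,1\}$ be $\mathcal G_t$-measurable with $\sum\chi_{k,t}\le q$, and put $S=\sum\chi_{k,t}\xi_{k,t}$. By (G) and the exponential supermartingale, $\mathbb Ee^{\langle\lambda,S\rangle}\le e^{q\lambda^\top\Sigma\lambda/2}$. Averaging over $\lambda\sim\mathcal N(0,\frac r{2q\sigma^2}I)$ gives

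$$
\mathbb E\exp\Big(\frac{r\|S\|^2}{4q\sigma^2}\Big)\le\det\Big(I-\frac{r\Sigma}{2\sigma^2}\Big)^{-1/2}\le e^{r/2},
$$

where we used $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$. Hence

$$
\mathrm P(\|S\|>2\sigma\sqrt q)\le e^{-r/2}.
\tag{8}
$$

**The good event.** Consider the following four events.

1. The total noise in Step 1 has norm at most $2\sigma\sqrt{KT_0}$.
2. In each pass of the loop, the total noise of the first $s$ truly cooperative reports has norm at most $2\sigma\sqrt s$. If a pass has fewer such reports, we take all of them.
3. In Steps 2 and 3, every noise vector has a component of absolute value at most $\epsilon/48$ along the current direction, which is $e$ or $G/\|G\|$.
4. Each of the first three intervals of $T_0$ rounds contains at least $T_0\|\rho\|_1/2$ cooperative reports.

The selections in events 1 and 2 are $\mathcal G_t$-measurable, so (8) applies to them. The direction in event 3 is $\mathcal F_t$-measurable, so (G) gives a scalar tail bound. For event 4, use Lemma 1 with $w=\mathbf 1$. The probability that any of the events fails is at most

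$$
(T+1)e^{-r/2}+2KT\exp\Big(-\frac{r\epsilon^2}{2\cdot48^2\sigma^2}\Big)+3\exp\Big(-\frac{T_0\|\rho\|_1}{24\ell K}\Big),
$$

which is at most $\delta$ for $C$ large. Assume from now on that all four hold.

**Initialization.** Let $g=\nabla F(0)$. Let $y$ be the sum of the reports in Step 1 divided by the number of cooperative ones. By (4),

$$
\|y-g\|\le\frac{4\sigma\sqrt K}{\|\rho\|_1\sqrt{T_0}}\le\frac\epsilon{96}.
$$

Since $y=\|y\|e$, we get $\big\|g-\|g\|e\big\|\le\epsilon/48$.

Step 2 contains a cooperative report, so its maximum lies between $\langle g,e\rangle-\epsilon/48$ and $\|g\|+\epsilon/48$. The maximum is therefore within $\epsilon/24$ of $\|g\|$. Thus, at the start of the loop,

$$
\|G-\nabla F(x)\|\le\epsilon/16 .
\tag{9}
$$

**Tracking.** Suppose (9) holds and $\|G\|>\epsilon/2$. After the step, $\|G-\nabla F(x)\|\le\epsilon/8<\|G\|/4$.

Along $G/\|G\|$, a cooperative report has component at least $\frac34\|G\|-\epsilon/48>\frac12\|G\|$. A defective report has component at most $\epsilon/48<\frac12\|G\|$. So all labels in this pass are correct. The new estimate has error at most $2\sigma/\sqrt s\le\epsilon/16$, which restores (9).

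**Termination.** Each step decreases $F$ by at least

$$
\frac\epsilon{16L}\Big(\frac{7\epsilon}{16}-\frac\epsilon{32}\Big)\ge\frac{\epsilon^2}{40L}.
$$

There are thus at most $40L\Delta/\epsilon^2$ passes, and each contains fewer than $s+K$ cooperative reports. By event 4 and (4), the loop ends within $T_0$ rounds. At that point (9) gives $\|\nabla F(x)\|\le9\epsilon/16$. ∎

## E Proof of Theorem 3

We construct objectives that force the FC to find many hidden vectors, one after another. The vectors all occupy the same block of coordinates, so each is masked by a constant fraction of the total noise. A recursive construction keeps the dimension and the gradients small, so that in case 2 a report reveals little about its action. Notation is local to this appendix.

### E.1 Information in a Hidden Action

**Lemma 4.** *Let $P_a=(1-p)\mathcal N(0,I)+p\,\mathcal N(a,I)$. If $\|a\|,\|a'\|\le1$, then $\mathrm{KL}(P_a\|P_{a'})\le20p^2\|a-a'\|^2$.*

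*Proof.* Let $Z\sim\mathcal N(0,I)$ and $\Lambda_a=e^{\langle a,Z\rangle-\|a\|^2/2}$. Bound KL by $\chi^2$, and use $1-p+p\Lambda_{a'}\ge\min\{1,\Lambda_{a'}\}$. This gives

$$
\mathrm{KL}(P_a\|P_{a'})\le p^2\,\mathbb E(\Lambda_a-\Lambda_{a'})^2+p^2\,\mathbb E\frac{(\Lambda_a-\Lambda_{a'})^2}{\Lambda_{a'}} .
$$

The second expectation equals $e^{\|a-a'\|^2}-1\le14\|a-a'\|^2$.

For $\|c\|\le1$, the derivative of $\Lambda_c$ in direction $u$ has second moment $e^{\|c\|^2}(\|u\|^2+\langle u,c\rangle^2)\le6\|u\|^2$. Integrating along the segment from $a'$ to $a$ bounds the first expectation by $6\|a-a'\|^2$. ∎

### E.2 The Hard Objectives

Fix three smooth functions.

- Let $h(z)=\sqrt{1+\|z\|^2}-1$. Its gradient and Hessian have norm at most 1.
- Let $\phi:\mathbb R\to[0,1]$ be nonincreasing, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$.
- Let $\omega:[0,\infty)\to[0,8]$ be nondecreasing, with $\omega=0$ on $[0,\frac12]$, $\omega(1)\le1$, $\omega'\ge1$ on $[1,2]$, and $\omega=8$ on $[3,\infty)$.

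Given $u_1,\dots,u_N\in\mathbb R^m$, define functions of $y=(y_1,\dots,y_N)$ by

$$
s_i=\phi(\|y_i-u_i\|),\qquad\pi_i=\prod_{j<i}s_j,\qquad a_i=\pi_i(1-s_i)\ \ (i\le N),\qquad a_{N+1}=\pi_{N+1}.
$$

Thus $(a_i)$ is the law of the first failure in independent trials with success probabilities $s_i$.

**Lemma 5.** *There is an absolute constant $C_0$ such that, for every unit direction $e$, $\sum_i|\partial_ea_i|\le C_0$ and $\sum_i|\partial_e^2a_i|\le C_0$.*

*Proof.* It suffices to bound the gradient and Hessian of $Q=\sum_ic_ia_i$, uniformly over constants $c_i\in[-1,1]$.

The function $Q$ is affine in each $s_k$. The derivative $\partial Q/\partial s_k$ equals $\pi_k$ times a function of $s_{k+1},\dots,s_N$ that is bounded by 2. Hence, for $j<k$,

$$
\Big|\frac{\partial Q}{\partial s_j}\Big|\le2\pi_j,\qquad\Big|\frac{\partial^2Q}{\partial s_j\partial s_k}\Big|\le2\pi_{jk},\qquad\text{where }\pi_{jk}=\prod_{l<k,\ l\ne j}s_l .
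$$

Since $1-s_j$ is nonnegative with bounded Hessian, $\|\nabla s_j\|^2\le C(1-s_j)$ for an absolute $C$. Therefore $\|\nabla Q\|^2\le4C\sum_j\pi_j(1-s_j)\le4C$.

The diagonal blocks of $\nabla^2Q$ are $(\partial Q/\partial s_j)\nabla^2s_j$, and they are uniformly bounded. The off-diagonal part has squared Frobenius norm at most

$$
8C^2\sum_{j<k}\pi_{jk}(1-s_j)(1-s_k)\le8C^2,
$$

because each summand is the probability that the first two failures occur at $j$ and $k$. ∎

Our functions are indexed by an ordered list of *keys*, which are vectors of norm 5. Each position in the list is assigned a block of coordinates and a scale, independently of the values of the keys. Different positions may share a block. A point *hits* a key if its block, divided by the scale, is at distance at most 3 from the key.

**Lemma 6.** *Fix $d\ge0$, an even $N\ge2$, and dimensions $m$ and $n_0$. There is a family of smooth functions on $\mathbb R^{n_0+dNm}$, indexed by lists of at most $(2N)^d$ keys in $\mathbb R^m$ or $\mathbb R^{n_0}$. Exactly $(N/2)^d$ keys are designated* slow; *they use the first block $z_0\in\mathbb R^{n_0}$ with scale 1. There are a constant $C$, depending only on $d$, and a number $D\in[N^d,CN^d]$ such that all members $f,f'$ of the family satisfy the following.*

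*(a) $f\ge0$, $f(0)\le CD$, $|f-f'|\le CD$, $\|\nabla f\|^2\le C\min\{N,D\}$ and $\|\nabla^2f\|\le C$.*

*(b) If $\|\nabla f(z)\|<1/2$, then $f(z)\le D$.*

*(c) For a slow key $v$, let $U_v$ be the open set of points that hit neither $v$ nor any later key. On $U_v$,*

$$
f>2D\qquad\text{and}\qquad f(z)=R(z)+\alpha(z)h(z_0-v).
$$

*Here $R$ and $\alpha$ are smooth functions on the whole space, determined by the keys before $v$, with $0\le\alpha\le1$ and $\|\nabla\alpha\|\le C$.*

*Proof.* For $d=0$, take $f(z_0)=h(z_0-v)$ and $D=1$, with $v$ slow. Property (a) is clear. A gradient of norm below $1/2$ forces $\|z_0-v\|<1$, which gives (b). Property (c) holds because $\sqrt{10}-1>2$.

Suppose the family at level $d-1$ has been built, with parameter $D$. Take members $f_1,\dots,f_N$ and new keys $u_1,\dots,u_N\in\mathbb R^m$. Order the keys as follows: those of $f_1$, then $u_1$, then those of $f_2$, then $u_2$, and so on. The slow keys are the slow keys of $f_1,\dots,f_{N/2}$.

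Assign to $u_i$ a new block $x_i$ with scale $D$, and put $y_i=x_i/D$. For $i\le N$ define

$$
\psi_i=h(y_i-u_i)-h(y_i)-5\in[-10,0],\qquad\Gamma_i=f_i(z)+D\,\phi\big(f_i(z)/D\big)\psi_i ,
$$

and let $\Gamma_{N+1}=f_1(z)$. For a constant $M$ chosen below, set $D^+=2MND$ and

$$
f^+(z,x)=10D+D\sum_{i=1}^N\big[h(y_i)+M\omega(\|y_i-u_i\|)\big]+\sum_{i=1}^{N+1}a_i\Gamma_i .
\tag{10}
$$

*Property (a).* Implied constants depend only on $d$. By induction, the $\Gamma_i$ differ pairwise by $O(D)$. Their $x$-gradients are $O(1)$, and their $z$-gradients are $O(\sqrt{\min\{N,D\}})$. Their Hessians are $O(1)$; in particular, the term $\phi''\psi_i\nabla f_i\nabla f_i^\top/D$ is bounded because $\|\nabla f_i\|^2=O(D)$.

In the variable $x$, the two bounds of Lemma 5 become $C_0/D$ and $C_0/D^2$. Since $\sum_ia_i=1$, we may subtract $\Gamma_{N+1}$ from every $\Gamma_i$ in the terms where $a_i$ is differentiated. By the product rule, $\sum_ia_i\Gamma_i$ has Hessian $O(1)$ and $z$-gradient $O(\sqrt N)$. Its $x$-gradient has norm at most a constant $C_1$ that does not depend on $M$.

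Fix $M=\max\{17,C_1+2\}$. The middle term of (10) is separable, so it has gradient $O(\sqrt N)$ and Hessian $O(1)$. We have $f^+\ge0$ because $\Gamma_i\ge-10D$. Finally, $f^+(0)$ and the difference of any two members are $O(ND)$, because $0\le\omega\le8$ and the terms $h(y_i)$ do not depend on the keys.

*Property (b).* Suppose $\|\nabla f^+\|<1/2$. If $1\le\|y_i-u_i\|\le2$ for some $i$, then $\|\nabla_{x_i}f^+\|\ge M-1-C_1\ge1$, which is impossible. So every $s_i$ is locally constant, with value 0 or 1.

Suppose some $s_i$ is zero, and take the first such $i$. Locally, the last sum in (10) equals $\Gamma_i$, so

$$
\nabla_zf^+=\big(1+\phi'(f_i/D)\psi_i\big)\nabla f_i .
$$

The scalar factor is at least 1, since $\phi'\le0$ and $\psi_i\le0$. By induction $f_i\le D$, and so $\phi(f_i/D)=1$. It follows that

$$
\nabla_{x_i}f^+=\nabla h(y_i-u_i)+M\omega'(\|y_i-u_i\|)\frac{y_i-u_i}{\|y_i-u_i\|}.
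$$

Both terms are nonnegative multiples of $y_i-u_i$. Since $\|y_i-u_i\|>2$, the first has norm greater than $2/\sqrt5$. This is a contradiction.

Hence $\|y_i-u_i\|<1$ for all $i$. Then $\nabla_zf^+=\nabla f_1$, so $f_1\le D$ by induction. Also $h(y_i)\le6$ for all $i$. Thus $f^+\le D(11+N(6+M))\le D^+$.

*Property (c).* Let $v$ be a slow key of $f_i$, where $i\le N/2$. A point of $U_v$ hits none of $u_i,\dots,u_N$. For $j\ge i$ we therefore have $s_j=0$ and $\omega(\|y_j-u_j\|)=8$. This gives

$$
f^+\ge8MD(N/2+1)>2D^+ .
$$

It also gives $a_i=\pi_i$, and $a_j=0$ for $j>i$. By induction $f_i>2D$, so $\Gamma_i=f_i=R+\alpha h(z_0-v)$.

Hence (10) has the required form, with $\alpha^+=\pi_i\alpha$. All remaining terms are given by formulas that involve only keys before $v$. Lemma 5 bounds the gradient of $\pi_i=\sum_{j\ge i}a_j$, and hence that of $\alpha^+$. ∎

### E.3 The Number of Rounds

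**Scaling.** Let $C$ be the constant of Lemma 6. Let $N$ be the largest even integer with $16C^3N^d\le A$. For $C_d$ large we have $N\asymp A^{1/d}$, and the number of slow keys is $P=(N/2)^d\asymp A$, with constants depending only on $d$. Put

$$
m=\big\lceil8\log\big(4(T+1)(2N)^d\big)\big\rceil,\qquad n_0=n-dNm .
$$

The hypothesis on $n$ ensures that $n\ge\max\{2dNm,200\}$. In particular, $n_0\ge n/2\ge2m$. Define

$$
F(\theta)=\frac{16C\epsilon^2}{L}\,f\Big(\frac{L\theta}{4C\epsilon}\Big).
$$

By Lemma 6(a), $F$ satisfies Assumption 1. Its gradient is $4\epsilon\nabla f$, evaluated at the rescaled point. After rescaling the reports as well, they take the form

$$
B_{k,t}\,\lambda\nabla f(z_t)+\mathcal N(0,I),\qquad\lambda=4\epsilon\sqrt n/\sigma .
$$

Treat the output as query $T+1$. It suffices to show that $\|\nabla f(z_{T+1})\|\ge1/2$ with probability at least $1/2$.

Draw the keys independently and uniformly from their spheres. A point can hit a key only if the cosine of the angle between its block and the key is at least $4/5$. For a unit vector $e\in\mathbb R^q$ and $0\le t<1$, the cap $\{u:\langle u,e\rangle\ge t\}$ of the unit sphere has measure at most $e^{-qt^2/2}$ [5, Lemma 2.2]. So a fixed point hits a given key with probability at most $e^{-m/4}$. It hits a given slow key with probability at most $e^{-n/8}$.

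**A simulated game.** Let $v_1,\dots,v_P$ be the slow keys in order, and let $R_p,\alpha_p$ be the corresponding functions from Lemma 6(c). Let $V_p(z;v)$ be the projection of

$$
\nabla_z\big[R_p(z)+\alpha_p(z)h(z_0-v)\big]
$$

onto the ball of radius $\sqrt{CN}$. Then $V_p(\cdot\,;v_p)=\nabla f$ on $U_{v_p}$, and

$$
\|V_p(z;v_p)-V_p(z;0)\|\le5C+2\qquad\text{for all }z .
\tag{11}
$$

The simulation keeps a counter $p$, initially 1. If a query hits $v_p$, the counter increases by one. The query is then answered with $V_p(\cdot\,;v_p)$ in place of $\nabla f$, using the updated value of $p$. The simulation stops if the counter exceeds $P$.

Call a query *lucky* if it is made while the counter equals $p$ and it hits a key later than $v_p$. The simulated history up to that query depends on no key after $v_p$. Hence the probability of any lucky query is at most

$$
(T+1)(2N)^de^{-m/4}\le1/4 .
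$$

Suppose there is no lucky query and the counter never exceeds $P$. Then every query lies in $U_{v_p}$ for the updated counter $p$. The simulation therefore coincides with the real game run on the same randomness. By Lemma 6(b) and (c), the output then has $\|\nabla f\|\ge1/2$.

It remains to show that the counter exceeds $P$ with probability at most $1/4$.

**Information per round.** Put $K_{\rm eff}=\|\rho\|_1$ in case 1 and $K_{\rm eff}=\|\rho\|_2^2$ in case 2. Compare one round of answers generated from $V_p(z;v_p)$ with one generated from $V_p(z;0)$.

- In case 1, with the actions revealed, the divergence is $\frac12\|\rho\|_1\lambda^2\|V_p(z;v_p)-V_p(z;0)\|^2$.
- In case 2, the upper bound on $n$ gives $\lambda\sqrt{CN}\le1$ for $c_d$ small. Lemma 4 then applies to each user, and the divergences add.

By (11), in both cases the divergence is at most $I=C'K_{\rm eff}\,n\epsilon^2/\sigma^2$, where $C'$ depends only on $d$.

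**Length of a stage.** Stage $p$ consists of the queries made while the counter equals $p$. Let $t_0=\lfloor2(T+1)/P\rfloor$. Call the stage *short* if it is completed within $t_0$ queries. We claim that each stage is short with probability at most $1/8$. This is trivial if $t_0=0$, so assume $t_0\ge1$.

Condition on the keys before $v_p$ and on the history up to the moment the counter becomes $p$. The key $v_p$ is still uniform. Consider two experiments, in which the next $t_0$ answers are generated from $V_p(\cdot\,;v_p)$ and from $V_p(\cdot\,;0)$, respectively. If the algorithm has finished, let it repeat its output.

Let $\mathcal E$ be the event that one of the next $t_0$ queries hits $v_p$. Its probability $q_1$ in the first experiment is at least the conditional probability that the stage is short. In the second experiment the queries are independent of $v_p$, so $\mathcal E$ has probability

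$$
q_0\le t_0e^{-n/8}\le e^{-n/16}.
$$

By the chain rule, the divergence between the two joint laws of $v_p$ and the transcript is at most $t_0I\le4TI/P$. Since $P\asymp A$, the hypothesis on $T$ makes this at most $n/256$ for $c_d$ small. Data processing gives $q_1\log(1/q_0)\le t_0I+\log2$. Thus

$$
q_1\le\frac{n/256+\log2}{n/16}\le\frac18 ,
$$

which proves the claim.

If all $P$ stages are completed within $T+1$ queries, then at least $P/2$ of them are short. By Markov's inequality, this has probability at most $1/4$.

The algorithm therefore fails with probability at least $1/2$ over the random keys. Hence it fails with probability at least $1/2$ for some fixed choice of keys. ∎
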